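# Spectral reentrance and an oscillatory phase in sparse antagonistic random matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical work on sparse predator–prey matrices indicates that at low connectivity the spectrum withdraws from the real axis, so that the leading eigenvalue is complex. We prove this for Erdős–Rényi graphs of fixed mean degree $c$ with independent, uniformly distributed interaction magnitudes. Without diagonal disorder, there is a nonempty interval of connectivities inside $(1,e)$ on which the support of the limiting spectral distribution has positive width and meets the real axis only at the origin. Its rightmost points are therefore non-real. They remain so under weak diagonal disorder and for weakly disordered Jacobian-like matrices. We also show that without disorder the width is zero for $c$ slightly above $1$. The proofs use an exact description of the right outer boundary of the support, valid for every $c>1$. The interval is not explicit, and isolated outliers are not treated.

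## 1 Introduction

The response of a large dynamical system near a fixed point is governed by the rightmost part of the spectrum of a matrix. Its real part decides stability, and its imaginary part is the frequency of the slowest mode. For dense random interactions the spectrum fills an ellipse [4], whose rightmost point is real.

Sparse *antagonistic* matrices, in which the two entries on each edge have opposite signs, appear to behave differently. Using the cavity method [5,6] and direct diagonalisation, Mambuca, Cammarota and Neri [2] found that at low connectivity the spectral boundary bends inwards near the real axis. This *reentrance* makes the leading eigenvalue complex. It was later observed with diagonal disorder and for Jacobian-like matrices [3]. Giammanco, Valigi and Cammarota [1] mapped the resulting phases numerically, and left the origin of the reentrance as an open question. They also reported two discrepancies: the width of the spectrum seems to vanish before $c$ decreases to $1$, and Population Dynamics underestimates the support at strong disorder.

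The closest rigorous work concerns directed Erdős–Rényi graphs. Sah, Sahasrabudhe and Sawhney [7] proved convergence of their spectral distribution, and Coste and Zhu [8] found its outer radius. That limit is rotation invariant, so no reentrance can occur. For symmetric matrices, the spectrum near zero was analysed in [9,10]. We know of no earlier proof of a reentrance.

Here we prove that the reentrance occurs in the ensembles of [1], for an interval of connectivities and for zero or weak disorder. The mechanism has two parts.

1. Antagonistic signs make the cavity Green function analytic in a half-plane. The growth rate that decides instability is then subharmonic. By the maximum principle, it cannot first become critical at a positive real point.
2. The remaining real candidate is the origin. There the zero modes of dangling trees force propagating paths to keep a fixed parity. At a small distance from the origin the parity can switch. We show that, at criticality, the gain from switching exceeds all competing losses. So the origin cannot come first either.

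The spectrum therefore acquires its width away from the real axis.

Section 2 defines the ensembles and Section 3 sets up the method. Section 4 states the main results and derives them from the propositions proved in the appendices. Section 5 discusses them. The core of the argument is Appendix B.

## 2 Random matrix models

Take an Erdős–Rényi graph on $N$ vertices with edge probability $c/N$, where $c>1$ is fixed. Independently for each edge, set
$$([\mathbf A_0]_{ij},[\mathbf A_0]_{ji})=\pm(u,-l),$$
with a fair sign and with $u,l$ independent and uniform on $[0,1]$. All other entries vanish. We write $w=ul$ and $\xi=\frac12\log(u/l)$. Given $w$, the variable $\xi$ is uniform on $[\frac12\log w,-\frac12\log w]$. Fix a scale $\delta>0$; in [1], $\delta=\sqrt3$.

### 2.1 Interaction-like matrices

These are $\mathbf M=\delta\mathbf A_0+\operatorname{diag}(\theta_i)$, with $\theta_i$ i.i.d. uniform on $[-d,d]$ and $d\ge0$. Here we put $X_i=1$.

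### 2.2 Jacobian-like matrices

These are $\mathbf M=\operatorname{diag}(X_i)(\delta\mathbf A_0-\mathbf 1)$, with $X_i$ i.i.d. uniform on $[1-d_x,1+d_x]$ and $0\le d_x<1$. Here we put $\theta_i=-X_i$.

In both cases
$$z-\mathbf M=\delta\operatorname{diag}(X_i)\,\mathbf B,\qquad \mathbf B=\operatorname{diag}(\zeta_i)-\mathbf A_0,\qquad \zeta_i=\frac{z-\theta_i}{\delta X_i}.$$
Let $[\theta_-,\theta_+]$ be the range of $\theta_i$, and let $\mathbb H=\{\Re z>\theta_+\}$. For $z\in\mathbb H$ we have $\Re\zeta_i\ge b$ for some $b=b(z)>0$. Without disorder, a shift and a rescaling reduce both ensembles to $\zeta_i=z$.

## 3 Method for locating the spectral boundary

### 3.1 The trivial solution of the cavity equations

The marked graph converges locally to a Poisson($c$) Galton–Watson tree with root $o$. The edge above a vertex $k$ carries $(u_k,l_k,w_k)$. We use the standard facts that symmetric nearest-neighbour operators on this tree are essentially self-adjoint, and that local convergence gives convergence of resolvent entries and singular value distributions [9,11].

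For $z\in\mathbb H$, the equations
$$g_v=\Big(\zeta_v+\sum_{k\text{ child of }v}w_kg_k\Big)^{-1}\tag{1}$$
have a unique solution with $\Re g_v\ge0$ (Appendix A). Up to sign, this is the trivial solution of [1]. A small off-diagonal perturbation obeys $h_o=\sum_{|v|=n}\Pi_v^2h_v$, where
$$\Pi_v=\prod_{j=1}^n|g_{v_{j-1}}|\,u_{v_j}$$
along the path $o=v_0,\dots,v_n=v$.

### 3.2 Growth rates of fractional moments

Define
$$\Lambda_r(z)=\lim_{n\to\infty}\Big(\mathbb E\sum_{|v|=n}\Pi_v^r\Big)^{1/n},\qquad \Lambda(z)=\min_{0\le r\le2}\Lambda_r(z).$$
The mean of $h$ grows at rate $\Lambda_2$. Minimising over $r$ is familiar from localisation [12] and from directed polymers on trees [13].

These rates are one-dimensional quantities. Let $Z(S_1,\dots,S_n)$ be the sum over matchings of the path $1,\dots,n$, with weight $w_i$ for a matched edge $(i,i+1)$ and $S_j$ for an unmatched site $j$. Adding a child to a Poisson vertex does not change the law of its other children, so
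$$\mathbb E\sum_{|v|=n}\Pi_v^r=c^n\,\mathbb E\left|\frac{u_1\cdots u_n}{Z(S_1,\dots,S_{n-1},S_n+w_ng)}\right|^r .\tag{2}$$
Here the $S_i$ are independent copies of $S=1/g_o$, and $g$ is an independent copy of $g_o$. We abbreviate $Z_n=Z(S_1,\dots,S_n)$.

**Lemma 1.** *On $\mathbb H$ the following hold.*

*(a) $\Lambda_r$ exists and is log-convex in $r$, with $\Lambda_0=c$. It is jointly continuous in $r$, $z$, $c$ and the disorder strength.*

*(b) $\Lambda(z)<1$ for large $|z|$, locally uniformly in the parameters.*

*(c) $\varphi=\inf_{0<r\le2}r^{-1}\log\Lambda_r$ is continuous and subharmonic, and has the sign of $\log\Lambda$.*

### 3.3 From growth rates to eigenvalues

Put
$$U_\eta(z)=\lim_{N\to\infty}\frac1{2N}\log\det(\mathbf B\mathbf B^*+\eta^2),\qquad U=\lim_{\eta\downarrow0}U_\eta .$$
Let $U^0$ be the same limit with $u$ and $l$ both replaced by $\sqrt w$. Then the off-diagonal part is antisymmetric, so all singular values are at least $b$, and $U^0$ is harmonic in $\mathbb H$.

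**Proposition 2.** *The empirical spectral distribution of $\mathbf M$ converges weakly in probability to $\rho=\frac1{2\pi}\Delta U$.*

**Proposition 3.** *Let $z\in\mathbb H$. If $\Lambda(z)<1$, then $U(z)=U^0(z)$. If $\Lambda(z)>1$, then $U(z)>U^0(z)$.*

These two tools are proved in Appendices E and D respectively.

## 4 Main results and phase diagram

Let $\mathcal S=\operatorname{supp}\rho$ and $\mathcal R=\sup\{\Re z:z\in\mathcal S\}$. As in [1], a leading eigenvalue is a point of $\mathcal S$ with real part $\mathcal R$.

**Theorem 4 (reentrance).** *There are constants $1<c_0\le c_1<c_2<e$ such that, for Interaction-like matrices with $d=0$:*

1. *for $1<c\le c_0$, $\mathcal S$ is the imaginary axis;*
2. *for $1<c<c_2$, $\mathcal S\cap\mathbb R=\{0\}$;*
3. *for $c_1<c<c_2$, $\mathcal R$ is positive and attained, so every leading eigenvalue is non-real.*

*Moreover, fix $c\in(c_1,c_2)$. In either ensemble, for all sufficiently small $d$ or $d_x$, the supremum $\mathcal R$ exceeds $\theta_+$ and is attained, and every leading eigenvalue is non-real.*

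**Theorem 5 (outer boundary).** *In either ensemble, for every $c>1$, the set $\mathcal S$ contains the strip $\theta_-\le\Re z\le\theta_+$ and avoids $\{z\in\mathbb H:\Lambda(z)<1\}$. The sets $\mathbb H\setminus\mathcal S$ and $\{\Lambda<1\}$ have the same connected component containing the large reals. In particular,*
$$\mathcal R=\max\big(\theta_+,\ \sup\{\Re z:\Lambda(z)>1\}\big).$$

*Proof of Theorem 5.* A star whose diagonal entries all equal $\theta$ has eigenvalues $\theta\pm i\delta X\sqrt{\sum w}$. These values are dense in the strip. Isolated stars with marks near any prescribed admissible values occur with positive density, so the strip lies in $\mathcal S$.

On the open set $\{\Lambda<1\}$ we have $U=U^0$, so $\rho$ vanishes there. Let $\Omega$ be the stated component of $\mathbb H\setminus\mathcal S$. On $\Omega$, the function $U-U^0$ agrees almost everywhere with a harmonic function that vanishes for large $|z|$. It therefore vanishes almost everywhere on $\Omega$. Proposition 3 gives $\Lambda\le1$ on $\Omega$, and the strong maximum principle gives $\Lambda<1$. The same principle gives $\Lambda<1$ to the right of the displayed maximum, and the formula follows. ∎

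Theorem 4 needs two more inputs, both for $\zeta_i=z$. They are proved in Appendices C and B respectively.

**Proposition 6.** *There is $c_0>1$ such that $\Lambda(z)<1$ whenever $1<c\le c_0$ and $\Re z>0$.*

**Proposition 7.** *Let $1<c\le e$. There is a function $\lambda$ on $(0,2)$, depending on $c$, with the following properties.*

*(a) If $c_k\to c$, $x_k\downarrow0$ and $r_k\to r\in(0,2)$, then $\Lambda_{r_k}(x_k;c_k)\to\lambda(r)$.*

*(b) $\lambda(r)\ge L(r):=cp/(1-r^2/4)$, where $p=e^{-cp}$.*

*(c) If $\Lambda(x_k;c)\le1$ along some sequence $x_k\downarrow0$, then $\lambda(r)<1$ for some $r$.*

Part (c) says that the origin cannot become critical while the nearby real axis is stable.

*Proof of Theorem 4.* Item 1 follows from Proposition 6, Theorem 5 and the symmetry $\mathbf A_0\to-\mathbf A_0$. Define
$$c_2=\inf\{c>1:\ \Lambda(x;c)\ge1\text{ for some }x>0\}.$$
Then $c_2\ge c_0$, and item 2 holds.

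At $c=e$ we have $cp=1$, so $\lambda>1$ on $(0,2)$. By Proposition 7(c), $\Lambda(x;e)>1$ for small $x$. Continuity gives $c_2<e$.

Continuity also gives $\Lambda(x;c_2)\le1$ for all $x>0$. Hence $\lambda(r)<1$ at $c_2$ for some $r$. Choose $c_k\to c_2$ and $x_k>0$ with $\Lambda(x_k;c_k)\ge1$. The $x_k$ are bounded by Lemma 1(b), and stay away from $0$ by Proposition 7(a). So $\Lambda(x_*;c_2)=1$ for some $x_*>0$, and in particular $c_2>c_0$.

The subharmonic function $\varphi(\,\cdot\,;c_2)$ vanishes at the interior point $x_*$ and is negative far away. By the strong maximum principle it is positive at some $z_0$. Thus $\Lambda(z_0;c)>1$ on an interval $(c_1,c_2)$, and there $\mathcal R\ge\Re z_0>0$. The supremum is attained because $\mathcal S\cap\mathbb H$ is bounded. This proves item 3.

Finally fix $c\in(c_1,c_2)$. The inequality $\Lambda(z_0)>1$, and the inequality $\Lambda<1$ on $[\Re z_0/2,\infty)$, both persist under weak disorder by Lemma 1(a,b). For Jacobian-like matrices they are shifted by $-1$. Theorem 5 gives the last assertion. ∎

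## 5 Discussion

Theorem 4 establishes the oscillatory phase predicted in [1–3] in a strong form: the spectrum has two sides of positive width while the real axis, apart from the origin, is empty.

The results also bear on the two discrepancies in [1]. First, the width does vanish before $c$ reaches $1$. Second, with diagonal disorder the support always contains a whole vertical strip. Finite clusters suffice to fill it, so no instability of the trivial solution is needed there.

The mean-growth criterion $\Lambda_2=1$ is not the correct one in general. By Proposition 7(a,b) and log-convexity, $\Lambda_2(x)\to\infty$ as $x\downarrow0$, even for $c<c_2$. Taken literally, that criterion would place small real points in the spectrum and hide part of the reentrance.

We do not compute $c_0,c_1,c_2$. We do not show that the oscillatory phase extends to the numerically observed transition, or that the leading eigenvalue is real for large $c$. All statements concern the limiting distribution. They leave room for $o(N)$ outliers, such as those that [2] attributes to short cycles.

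---

In the appendices, $C$ and $\kappa$ denote positive constants that may change from line to line.

## Appendix A. The growth rates

**Uniqueness in (1).** The recursion preserves $\mathbb D=\{\Re g\ge0,\ |g|\le1/b\}$. Prescribe values in $\mathbb D$ at depth $n$. Changing them changes $g_o$ by at most $2b^{-2n-1}\#\{|v|=n\}$. This tends to zero almost surely when $b^2>c$, hence for large $\Re z$. For any sequence of boundary values, the functions $g_o(z)$ are analytic and locally bounded in $\mathbb H$. By Vitali's theorem they converge throughout $\mathbb H$, to a limit independent of those values.

**Proof of Lemma 1(a).** If all $\Re S_i\ge b$, then $\partial_{S_i}\log Z$ is the reciprocal of a number with real part at least $b$. Thus
$$\big|\log|Z(S)/Z(S')|\big|\le b^{-1}\sum_i|S_i-S_i'|.\tag{3}$$
We also have
$$Z_{n+m}=Z(S_1,\dots,S_n+w_ng')\,Z(S_{n+1},\dots,S_{n+m})$$
with $g'\in\mathbb D$. So $a_n=c^n\mathbb E|u_1\cdots u_n/Z_n|^r$ is multiplicative up to a factor $e^{\pm2/b^2}$, and is comparable to (2). Hence $|\log a_n-n\log\Lambda_r|\le 2/b^2$. Each $a_n$ is log-convex in $r$. It is continuous in the parameters, by finite-depth approximation of $S$.

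**Proof of Lemma 1(b).** For independent uniform $l_j$ and complex $b_j$,
$$\mathbb E\Big|b_0+\sum_{j=1}^kb_jl_j\Big|^{-1/2}\le C(1+k)\Big(\max_{0\le j\le k}|b_j|\Big)^{-1/2}.\tag{4}$$
Indeed, if all $|b_j|\le|b_0|/2k$ for $j\ge1$, the sum has modulus at least $|b_0|/2$. Otherwise, integrate over the $l_j$ with the largest coefficient.

Write $Z_n$ as $Z(S_2,\dots,S_n)$ times $\zeta_1+\sum_ku_kg_kl_k$, the sum running over the children of the first site. Integrate over these $l_k$ and repeat. This gives $\Lambda_{1/2}(z)\le C|z|^{-1/2}$ for large $|z|$.

**Proof of Lemma 1(c).** Continuity and the sign statement follow from (a) and $\Lambda_0>1$.

Fix $\ell$. For $|v|=\ell$, let $\pi_v$ be the infimum of $\Pi_v$ over boundary values at depth $\ell$. Multiplying these weights over successive blocks defines a branching random walk $\pi_v$ on the depths $k\ell$. It satisfies $\pi_v\le\Pi_v$, whatever the boundary values at depth $|v|$. Put $m(r)=\mathbb E\sum_{|v|=\ell}\pi_v^r$.

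By (3), passing to the infimum costs at most a factor $C\exp(b^{-1}\sum_i\omega_i)$, where $\omega_i$ is the oscillation of $S_i$. The pairs $(S_i,\omega_i)$ are independent, and $\omega_i\to0$ in probability as $\ell-i\to\infty$. Cut the path into stretches of length $n$. All but a bounded number of them contribute at least $a_n/C$. Letting $\ell\to\infty$ and then $n\to\infty$ gives $\ell^{-1}\log m(r)\ge\log\Lambda_r-o(1)$, uniformly in $r\in[0,2]$.

The block weights are positive and bounded, and the offspring number has all moments. The free energy theorem for branching random walks [14] therefore gives, almost surely on survival,
$$\lim_{k\to\infty}\frac1{2k\ell}\log\sum_{|v|=k\ell}\pi_v^2=\inf_{0<r\le2}\frac{\log m(r)}{r\ell}\ \ge\ \varphi-o_\ell(1).\tag{5}$$
Conversely, $(\sum\Pi_v^2)^{r/2}\le\sum\Pi_v^r$ and Borel–Cantelli bound the growth from above. Hence
$$\limsup_n\frac1{2n}\log\sum_{|v|=n}\Pi_v^2=\varphi$$
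almost surely on survival. The functions on the left are subharmonic and locally uniformly bounded above. Fubini's theorem and Fatou's lemma pass the sub-mean inequality to $\varphi$. ∎

Part (a) and (5) also hold, with continuity in $t\in[0,1]$, for the weights $(\sqrt we^{t\xi},\sqrt we^{-t\xi})$. The proofs are unchanged.

## Appendix B. Locating the reentrance: proof of Proposition 7

Here $\zeta_i=x>0$ and $1<c\le e$.

### B.1 Heavy and light sites

We use the zero-energy limits of [9,10]. Let $\nu$ be the spectral measure at the root of the antisymmetric operator with weights $\sqrt w$. Then
$$a(x):=xg_o=\int\frac{x^2}{x^2+E^2}\,d\nu(E).$$
So, as $x\downarrow0$, $xS$ decreases to some $\alpha\in[0,\infty)$ and $S/x$ increases to some $\beta\in[1,\infty]$. By (1),
$$\alpha=\sum_kw_k/\beta_k,\qquad\beta=1+\sum_kw_k/\alpha_k .$$
The probabilities of $\{\beta<\infty\}$ and $\{\alpha=0\}$ are exchanged by the map $s\mapsto e^{-cs}$. The second iterate of this map has derivative at most $c/e\le1$, with equality at one point at most. Hence both probabilities equal $p$.

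Since $\beta<\infty$ implies $\alpha=0$, every site is either *light* ($\alpha=0$, $\beta<\infty$, probability $p$) or *heavy* ($\alpha>0$, $\beta=\infty$).

The limits hold jointly with $c_k\to c$. To see this, couple the trees by thinning. Monotonicity in $x$ shows that $(a(x_k;c_k)-1/\beta)_+\to0$ in probability. Also $\mathbb Ea(x;c)$ is Lipschitz in $c$, uniformly in $x$. Indeed, it is the limiting normalised trace of a contraction, and each added edge is a rank-two change. Thus $a(x_k;c_k)\to1/\beta$ in $L^1$. Consequently $S/x_k\to\beta$ and $x_kS\to\alpha$ in law.

Put $Y_n=Z(\beta_1,\alpha_2,\beta_3,\dots)$, with $Y_n=\infty$ if an odd site is heavy. Dividing the odd arguments of $Z$ by $x$ and multiplying the even ones by $x$ leaves $Z$ unchanged for even $n$. For odd $n$ it divides $Z$ by $x$.

For odd $n$ we have
$$Y_n\ge\sqrt{w_1\cdots w_{n-1}}\prod_{i\text{ even}}(1+\alpha_i).\tag{6}$$
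To prove this, expand in the $\alpha_i$. Each coefficient is a product over blocks of odd length. Each block has two matchings that leave only an end site unmatched, and their geometric mean is at least the product of $\sqrt w$ over the block.

### B.2 The transfer operator

The following representation is in the spirit of [15]. Fix $0<r<2$. In $L^2(\mathbb R_+,dt/t)$ put
$$e_\sigma(t)=\Gamma(r)^{-1/2}t^{r/2}e^{-\sigma t},\qquad\text{so that}\qquad\langle e_\sigma,e_{\sigma'}\rangle=(\sigma+\sigma')^{-r}.$$
These vectors span a dense subspace. Define
$$H_re_\sigma=c\,\mathbb E[u^r\sigma^{-r}e_{w/\sigma}].$$
Under the Mellin transform $\hat f(k)=\int f(t)t^{ik}dt/t$, this operator sends $\hat f(k)$ to $\hat H_r(k)\hat f(-k)$, where
$$\hat H_r(k)=\frac{\Gamma(r/2+ik)}{\Gamma(r/2-ik)}\cdot\frac{c}{(1+r/2-ik)(1-r/2-ik)}.\tag{7}$$
Thus $H=H_r$ is self-adjoint and norm-continuous in $r$, and it turns a dilation into its inverse. The modulus of (7) decreases strictly to $0$ in $|k|$. In particular $p\|H\|=L(r)$.

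*Compactness.* If $f_1,f_2$ are bounded functions that vanish at $+\infty$, then $f_1Hf_2$ is compact. Indeed, in the variable $\tau=\log t$ it is a norm limit of bounded kernels $f_1(\tau)\phi(\tau+\tau')f_2(\tau')$, with $\phi$ compactly supported and $f_1,f_2$ supported on a left half-line. These kernels have compact support.

For a random variable $S\in[0,\infty]$, let $\mu_S$ be multiplication by $\mathbb Ee^{-tS}$. Then $\mu_Se_\sigma=\mathbb Ee_{\sigma+S}$, and by induction
$$\langle e_\sigma,\mu_{S_1}H\mu_{S_2}\cdots H\mu_{S_n}e_{\sigma'}\rangle=c^{n-1}\mathbb E\Big(\frac{u_1\cdots u_{n-1}}{Z(S_1+\sigma,S_2,\dots,S_n+\sigma')}\Big)^r .$$
The spectral theorem, the density of the span, and a dilation give
$$\Lambda_r(x)=\|\mu_S^{1/2}H\mu_S^{1/2}\|=\|\mu_{xS}^{1/2}H\mu_{S/x}^{1/2}\|.$$
We define
$$K_r=\mu_\alpha^{1/2}H_r\mu_\beta^{1/2},\qquad\lambda(r)=\|K_r\|.$$
In the same way, $\lambda(r)$ is the growth rate of the left side of
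$$c^{n-1}\mathbb E(u_1\cdots u_{n-1}/Y_n)^r\le\lambda(r)^{n-1}\qquad(n\text{ odd}),\tag{8}$$
and the inequality holds because $\|\mu_\beta^{1/2}e_0\|^2=\mathbb E\beta^{-r}\le1$. Combining this with (6),
$$\lambda(r)^2\le c^2p\;\mathbb E(1+\alpha)^{-r}\,(1-r^2/4)^{-2}.\tag{9}$$

Note that $\mu_\beta\le pe^{-t}$, that $\mu_\beta\to p$ as $t\to0$, and that $\mu_\alpha\downarrow p$ as $t\to\infty$. Dilating a test function towards $t=0$ gives $\lambda\ge L$, which is **part (b)**. Moreover $K_r^*K_r$ differs from $p\mu_\beta^{1/2}H^2\mu_\beta^{1/2}$ by a compact operator. Its essential spectrum therefore lies in $[0,L^2]$.

*Eigenfunctions.* Suppose $\lambda>L$. For a suitable $\sigma$, the vectors $(K_r^*K_r/\lambda^2)^j\mu_\beta^{1/2}e_\sigma$ converge to a nonzero eigenvector. Normalise it to a unit vector $\psi$, and put $\psi'=K_r\psi/\lambda$. Define
$$f_A(s)=\langle e_s,H\mu_\alpha^{1/2}\psi'\rangle,\qquad f_B(s)=\langle e_s,H\mu_\beta^{1/2}\psi\rangle .$$
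The eigenvalue equations become
$$\lambda f_A(s)=c\,\mathbb E[u^rs^{-r}f_B(\alpha+w/s)],\qquad\lambda f_B(s)=c\,\mathbb E[u^rs^{-r}f_A(\beta+w/s)],\tag{10}$$
with $f_A(\infty)=0$.

Both functions are nonzero limits of positive mixtures of $(s+\sigma)^{-r}$. So each $f\in\{f_A,f_B\}$ is positive and nonincreasing, and $s^rf(s)$ is nondecreasing. The vector $s^{r/2}e_s$ is a dilate of $e_1$. Hence $\tilde f(s):=s^{r/2}f(s)$ is bounded and tends to $0$ at $0$ and at $\infty$. This holds uniformly along norm-convergent sequences of eigenvectors.

### B.3 Proof of part (a)

The operators $K^{(k)}=\mu_{x_kS}^{1/2}H_{r_k}\mu_{S/x_k}^{1/2}$ and their adjoints converge strongly to $K_r$ and $K_r^*$. Their norms $\Lambda^{(k)}$ therefore satisfy $\liminf\Lambda^{(k)}\ge\lambda(r)$.

Suppose that $\Lambda^{(k)}\to\Lambda^\infty>L(r)$ along a subsequence. The compact operator $\mu_S^{1/2}H\mu_S^{1/2}$ has a unit eigenvector with eigenvalue $\pm\Lambda^{(k)}$. Its two dilates $\psi_k,\psi_k'$ satisfy
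$$K^{(k)}\psi_k=\pm\Lambda^{(k)}\psi_k',\qquad K^{(k)*}\psi_k'=\pm\Lambda^{(k)}\psi_k,\qquad\Lambda^{(k)}\le\|H_{r_k}\|\,\langle\psi_k',\mu_{x_kS}\psi_k'\rangle .$$
Since $\Lambda^\infty>p\|H_r\|$ and $\mu_\alpha\downarrow p$, there is $T$ with $\liminf\|1_{t\le T}\psi_k'\|>0$.

Now $\mu_{S/x_k}\le e^{-t}$, so $1_{t\le T}H_{r_k}\mu_{S/x_k}^{1/2}$ converges in norm to a compact operator. Hence $\psi_k$ has a nonzero weak limit point. This limit is an eigenvector of $K_r^*K_r$ with eigenvalue $(\Lambda^\infty)^2$. Thus $\Lambda^\infty\le\lambda(r)$. ∎

### B.4 Proof of part (c)

Suppose, for a contradiction, that $\lambda\ge1$ on $(0,2)$. Choose $r_k$ with $\Lambda_{r_k}(x_k)\le1$, and assume $r_k\to r_0$.

The right side of (9) equals $c^2p$ at $r=0$ and has negative derivative there. So $c^2p>1$. For even $n$,
$$Z_n\le\prod_{i\text{ odd}}(1+S_i/x)\prod_{i\text{ even}}(1+xS_i),$$
and therefore
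$$\Lambda_r(x)^2\ge c^2(\mathbb Eu^r)^2\,\mathbb E(1+\beta)^{-r}\,\mathbb E(1+xS)^{-r}.$$
The right side tends to $c^2p$ as $r,x\to0$. Hence $r_0>0$.

Choose $r'<2$ with $L(r')>c$. By (a), (b) and log-convexity, $\Lambda_r(x_k)>c$ for all $r\ge r'$ and large $k$. Hence $r_0<2$. Part (a) now gives $\lambda(r_0)=1$, and so $L(r_0)\le1$.

#### Step 1: the side branches

*Claim. If $q$ is close enough to $r_0/2$ and $cp<1-q^2$, there is a random variable $\Xi$ such that*
$$0\le xS-\alpha\le x^2\,\Xi\quad\text{for all }x>0,\qquad\mathbb E\,\Xi^q<\infty .\tag{11}$$

For odd $n$, let $A_n(s)=c^{n-1}\mathbb E(\sqrt{w_1\cdots w_{n-1}}/Y_n)^s$. By (6), the ratio inside is at most $1$. We have $\mathbb E[u^{r_0}\mid w]\ge w^{r_0/2}$, with an extra factor $1+\kappa$ when $w\le1-\epsilon$. Separate the event that more than half of the edges have $w>1-\epsilon$, and use (8):
$$A_n(r_0)\le(1+\kappa)^{-(n-1)/2}+(2c\sqrt\epsilon)^{n-1}.$$
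So $A_n(r_0)$ decays exponentially. The same holds for $A_n(2q)$ when $2q$ is near $r_0$, by monotonicity above $r_0$ and by Hölder's inequality below it.

The derivative $\dot a=\partial a/\partial(x^2)=\int E^2(x^2+E^2)^{-2}d\nu$ increases as $x\downarrow0$. It equals the squared norm of the part of the resolvent column at odd depths. Thus
$$\mathbb E\dot a^q\le C\sum_{n\text{ even}}E_n(x),\qquad E_n(x)=c^n\,\mathbb E[(w_1\cdots w_n)^qZ_n^{-2q}].$$
It suffices to bound this sum for small $x$, because then $\Xi=1+\sum_kw_k\dot a_k(0+)$ satisfies (11).

The $E_n$ are submultiplicative. They are bounded in $x$, since $Z_n\ge w_1w_3\cdots w_{n-1}$. So we only need one even $n$ with $\limsup_{x\to0}E_n(x)<1$.

If a heavy odd site precedes a heavy even site, then $Z_n\to\infty$: leave only those two sites unmatched. Otherwise there is an even $k$ such that the odd sites in $[1,k]$ and the even sites in $[k+1,n]$ are light. Split the path at $k$ and reverse the second piece. Fatou's lemma gives
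$$\limsup_{x\to0}E_n(x)\le\sum_{k\text{ even}}E^0_kE^0_{n-k},\qquad E^0_k=c^k\,\mathbb E[(w_1\cdots w_k)^qY_k^{-2q}],\quad E_0^0=1.$$
Let $j$ be the last even site with $\alpha_j>\epsilon$. Then $Y_k\ge\epsilon Y_{j-1}w_{j+1}w_{j+3}\cdots w_{k-1}$. If there is no such site, use $Y_k\ge w_1w_3\cdots w_{k-1}$. We obtain
$$E^0_k\le\varrho^{k/2}+c^2\epsilon^{-2q}\sum_{j\text{ even}}A_{j-1}(2q)\,\varrho^{(k-j)/2},\qquad\varrho=\frac{c^2p\,\mathbb P(\alpha\le\epsilon)}{(1-q^2)^2}.$$
For small $\epsilon$ we have $\varrho<1$. So $E^0_k$ decays exponentially, which proves the claim.

Since $cp\le1-r_0^2/4$, the claim applies to some $q<r_0/2$. On light sites $\beta\le\Xi$, so $\mathbb E[\beta^q\mid\text{light}]<\infty$.

#### Step 2: $L(r_0)<1$

Suppose $L(r_0)=1$. For $r<r_0$ we have $L(r)<1\le\lambda(r)$, so the eigenvectors $\psi_r,\psi_r'$ exist. Also $\lambda(r)\to1$ as $r\uparrow r_0$.

*First, $\psi_r\to0$ weakly.* Otherwise a weak limit gives functions $f_A,f_B$ at $r=r_0$, with $\lambda=1$ and all the properties listed after (10). Keep only the light sites in (10). Tilt the law of $(u,l)$ by $cp\,(u/l)^{r_0/2}$, which gives a probability measure because $L(r_0)=1$. Then
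$$\tilde f_A(s)\ge\mathbb E\big[(\chi\tilde f_A)(sw'/w)\big],\qquad\chi(\sigma)=\mathbb E[(1+\beta/\sigma)^{-r_0}\mid\text{light}]\ge1-C\sigma^{-q},$$
where $w,w'$ are independent with the tilted law.

Let $V_n$ be the random walk with steps $\log(w'/w)$, started at $\log s>V_*$. Let $T$ be the first time it is at most $V_*$. Optional stopping gives
$$\tilde f_A(s)\ge\mathbb E\Big[\tilde f_A(e^{V_T})\prod_{n=1}^T\chi(e^{V_n})\Big].$$
The walk is centred and has finite variance. By renewal theory for ladder heights [16], two facts hold uniformly in $s$. The overshoot $V_*-V_T$ is tight. The expected time spent in $(V_*+j,V_*+j+1]$ before $T$ is at most $C(1+j)$.

Hence $\mathbb E\sum_{1\le n<T}(1-\chi(e^{V_n}))\le Ce^{-qV_*}$. Fixing a large $V_*$ yields $\liminf_{s\to\infty}\tilde f_A(s)>0$. This contradicts $\tilde f_A\to0$.

*Second, this forces $\lambda(r_0)>1$.* Put $\Phi=\mu_\beta^{1/2}\psi_r$ and $\Phi'=\mu_\alpha^{1/2}\psi_r'$. Then $\|\Phi\|^2\le p$. By compactness and weak convergence, $\|\Phi'\|^2=p+o(1)$. Plancherel's formula gives
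$$\lambda(r)=\langle\Phi',H_r\Phi\rangle=\int\hat H_r\,dm_r$$
for a complex measure $m_r$ of total variation at most $p+o(1)$. Since $\lambda(r)\to1=p\hat H_{r_0}(0)$, the measure $|m_r|$ concentrates at $k=0$.

By (7), $\partial_r\log\hat H_r(k)$ is bounded and continuous, and equals $L'(r)/L(r)$ at $k=0$. Therefore
$$\lambda(r_0)\ge\Re\int\hat H_{r_0}\,dm_r=\lambda(r)+(r_0-r)\big(L'(r_0)+o(1)\big)>1 .$$
This contradicts $\lambda(r_0)=1$, and Step 2 is proved.

#### Step 3: switching parity

By Step 2 we may use (11) with some $q\in(r_0/2,1)$. Write $r=r_k$ and $x=x_k$, with $k$ large. The point $1$ is not in the essential spectrum of $K_{r_0}^*K_{r_0}$. So the eigenvectors at $r_k$ converge in norm along a subsequence, and all estimates on $f_A,f_B$ below are uniform in $k$.

For functions on $[x,\infty)$ define
$$\mathcal TF(s)=c\,\mathbb E[u^rs^{-r}F(S+w/s)].$$
Iterating gives $\mathcal T^n1\le C(x)\Lambda_r(x)^n$. It therefore suffices to find a bounded positive $F$ with $\mathcal TF\ge(1+\epsilon)F$ for some $\epsilon>0$. That would give $\Lambda_{r_k}(x_k)>1$, the desired contradiction.

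The two parities correspond to
$$F_A(s)=x^{-r/2}f_A(s/x),\qquad F_B(s)=x^{r/2}f_B(xs).$$
Write $\sigma=w/s\le1/x$. Since $\lambda\ge1$, (10) gives
$$F_B(s)\le c\,\mathbb E[u^rs^{-r}F_A(x\beta+\sigma)],\qquad F_A(s)\le c\,\mathbb E[u^rs^{-r}F_B(\alpha/x+\sigma)].\tag{12}$$
We take
$$F(s)=\max\big\{F_A(s)\,1_{s\le1/(Mx)},\ \ F_B(s)+\gamma x^{r/2}s^{-r}\big\},$$
choosing first $\gamma$ small, then $M$ large, then $k$ large. In (i)–(iii), expectations are taken at fixed $\sigma$.

**(i) The gain.** On light sites $S\le x\beta$, so
$$F(S+\sigma)\ge F_A(x\beta+\sigma)-F_A(1/(Mx)).$$
The last term is $o(x^{r/2})$, because $\tilde f_A(\infty)=0$.

With probability $ce^{-2c}$, the site has a single child and that child is a leaf. The site is then heavy, and $F(S+\sigma)\ge F_B(3/x)\ge\kappa x^{r/2}$. Hence, for a suitable $\gamma$ independent of $M$,
$$\mathcal TF(s)\ge F_B(s)+2\gamma x^{r/2}s^{-r}.\tag{13}$$

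**(ii) The loss for $\sigma\ge Mx$.** By (11), $S\le\alpha/x+x\Xi$. Since $s^rF_B(s)$ is nondecreasing and $F_B(s)\le Cs^{-r/2}$,
$$\mathbb E\big[F_B(\alpha/x+\sigma)-F_B(S+\sigma)\big]\le C\sigma^{-r/2}(x/\sigma)^q .$$
On childless sites, the added term in $F$ contributes at least $\kappa\gamma\,\sigma^{-r/2}(x/\sigma)^{r/2}$. As $q-r/2$ is bounded below by a positive constant, a large $M$ gives
$$\mathbb EF(S+\sigma)\ge\mathbb EF_B(\alpha/x+\sigma).$$

**(iii) The loss for $\sigma<Mx$.** Childless sites give $\mathbb EF(S+\sigma)\ge e^{-c}F_A((M+1)x)\ge\kappa_Mx^{-r/2}$. On the other hand,
$$F_B(\alpha/x+\sigma)\le\sigma^{-r/2}\tilde f_B(x\sigma)=o(1)\,\sigma^{-r/2}.$$

Now let $s\le1/(Mx)$ and $\tau=Mxs\le1$. The event $\sigma<Mx$ is the event $w<\tau$, and direct integration gives
$$\mathbb E[u^r;\,w<\tau]\ge\tau/3,\qquad\mathbb E[u^r\sigma^{-r/2};\,w<\tau]\le C\tau(Mx)^{-r/2}.$$
Together with (ii) and (12), this yields
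$$\mathcal TF(s)\ge F_A(s)+\kappa_M'\,\tau s^{-r}x^{-r/2}\qquad\text{for }x\le s\le1/(Mx).\tag{14}$$

Fix such a $k$. The interval in (14) is compact, and $F_B(s)\le C(x)s^{-r}$ by (10). So (13) and (14) give $\mathcal TF\ge(1+\epsilon)F$ for some $\epsilon>0$. ∎

## Appendix C. Spectra of zero width: proof of Proposition 6

We adapt the method of Kunz and Souillard [17]. By Lemma 1(b), we may assume $c\le2$ and $|z|\le C_0$.

Adding $1$ to $S_1$ and $S_n$ does not affect growth rates, by (3). After this change, $1/|Z|$ is bounded and subharmonic in each $S_j$ on the closed right half-plane. We bound it by its Poisson average. This replaces $S_j$ by $iS_j'$, where $S_j'$ is $\Im S_j$ plus $\Re S_j$ times an independent Cauchy variable.

On $L^2(\mathbb R)$ define
$$\mathsf Mf(\sigma)=\mathbb Ef(\sigma+S'),\qquad\mathsf Vf(\sigma)=\mathbb E\big[\sqrt w\,|\sigma|^{-1}f(-w/\sigma)\big].$$
Both are averages of unitaries. With $f_0(\sigma)=|1+i\sigma|^{-1}$ and $f_1$ the Cauchy density,
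$$\mathbb E\frac{\sqrt{w_1\cdots w_{n-1}}}{|Z(S_1+1,\dots,S_n+1)|}\le\langle f_1,(\mathsf{MV})^{n-1}\mathsf Mf_0\rangle .$$

Let $f,f'$ be unit vectors with Fourier support in $[-t_0,t_0]$. Each has norm at most $\sqrt{2t_0/\pi}$ on $[-1,1]$. Splitting the integral at $|\sigma|=1$ gives $|\langle f',\mathsf Vf\rangle|\le2\sqrt{2t_0/\pi}$. Fix $t_0$ so that this is at most $1/2$.

The Fourier multiplier of $\mathsf M$ has modulus $|\mathbb Ee^{-|t|S}|$. Keeping only the children that are leaves,
$$|\mathbb Ee^{-|t|S}|\le\exp\big(-ce^{-c}(1-\Re\,\mathbb Ee^{-|t|w/z})\big)\le1-\kappa\qquad(|t|\ge t_0).$$
The bound is uniform in $z$, because $w$ has a density and $|t/z|\ge t_0/C_0$.

If $\|\mathsf{MVM}\|$ were close to $1$, near-extremal vectors would be nearly supported in $[-t_0,t_0]$ in Fourier space. This contradicts the bound $1/2$. Hence $\|\mathsf{MVM}\|\le1-\kappa'$ uniformly.

Since $u=\sqrt we^\xi$, Hölder's inequality gives, for small $r$,
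$$\Lambda_r(z)\le c\,(1-\kappa')^{r/2}\big(\mathbb Ee^{r\xi/(1-r)}\big)^{1-r}=c\,(1-\kappa')^{r/2}(1+O(r^2)).$$
Fix a small $r$, and then take $c$ close to $1$. ∎

## Appendix D. Locating the boundary: proof of Proposition 3

### D.1 Interpolating the non-reciprocity

We use an imaginary gauge field, as in [18]. Orient the edges. For $\omega\in\mathbb C^{\text{edges}}$, let $\mathbf B(\omega)$ have diagonal $\zeta_i$ and entries $-\sqrt{w_e}e^{\omega_e}$ and $\sqrt{w_e}e^{-\omega_e}$ on the edge $e$. For real $y$ define
$$f(y)=\frac1{2N}\,\mathbb E_\vartheta\log\det\big(\mathbf B(y+i\vartheta)\mathbf B(y+i\vartheta)^*+\eta^2\big),$$
with independent uniform phases $\vartheta_e$. On a tree, a diagonal unitary conjugation removes the phases. Hence $f(t\xi)$ has a limit $U_\eta(z;t)$, which tends to $U(z)$ at $t=1$ and to $U^0(z)$ at $t=0$ as $\eta\to0$.

The function $f$ has four properties.

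- It is even, by transposition.
- It is convex. By Cauchy–Binet, the determinant is a sum of squared moduli of entire functions of $\omega$, so $f$ is the torus average of a plurisubharmonic function.
- It satisfies $|N\partial_ef|\le1$, since each minor has degree between $-1$ and $1$ in $e^{\omega_e}$.
- It satisfies $f(y)\le f(0)+C\|y\|_2^2/N$ for $\|y\|_\infty\le1$. Use concavity of $\log\det$ at $y=0$, where $\|\mathbf B^{-1}\|\le1/b$, and average over $\pm y$ to cancel the linear terms.

Let $\mathcal J=N\nabla f(t\xi)$. For $0<s\le1$, convexity gives
$$Cs^2\|\mathcal J\|_2^2\ge N\big(f(s\mathcal J)-f(0)\big)\ge s\|\mathcal J\|_2^2-t\langle\mathcal J,\xi\rangle .$$
Take $s$ small and let $N\to\infty$. For a typical edge,
$$\mathbb E\mathcal J^2\le Ct\,\mathbb E[\xi\mathcal J],\qquad U_\eta(z;1)-U_\eta(z;0)=\frac c2\int_0^1\mathbb E[\xi\mathcal J]\,dt .\tag{15}$$

To identify $\mathcal J$ on the tree, write $u,l$ for $\sqrt we^{\pm t\xi}$ in the rest of this appendix. Schur's formula for $\begin{pmatrix}\mathbf B&-\eta\\ \eta&\mathbf B^*\end{pmatrix}$ gives cavity blocks $\begin{pmatrix}\gamma_v&h_v\\-h_v'&\bar\gamma_v\end{pmatrix}$, where
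$$(\gamma_v,h_v,h_v')=\frac{(\bar\sigma_v,P_v,Q_v)}{|\sigma_v|^2+P_vQ_v},\tag{16}$$
$$\sigma_v=\zeta_v+\sum_kw_k\gamma_k,\qquad P_v=\eta+\sum_ku_k^2h_k,\qquad Q_v=\eta+\sum_kl_k^2h_k' .$$
The variables $h,h'$ are positive and have the same law, and $\Re(1/\gamma_v)\ge b$.

Joining two independent trees by an edge multiplies the determinant by
$$\mathcal D=\mathcal D_0+u^2h_1'h_2+l^2h_1h_2',$$
$$\mathcal D_0=1+2w\Re(\gamma_1\gamma_2)+w^2(|\gamma_1|^2+h_1h_1')(|\gamma_2|^2+h_2h_2').$$
Here $(1+b^{-2})^{-2}\le|1+w\gamma_1\gamma_2|^2\le\mathcal D_0\le(1+b^{-2})^2$. Differentiating gives
$$\mathcal J=(u^2h_1'h_2-l^2h_1h_2')/\mathcal D .\tag{17}$$

### D.2 The stable case

Suppose $\Lambda_r(z)<1$ for some $r\in(0,2]$. The conditional moment $\mathbb E[u^r\mid w]$ increases with $t$, so the inequality holds for all $t\le1$. Thus $\sum_v\Pi_v^2<\infty$ almost surely.

The trivial solution then provides a vector $\psi\in\ell^2$ with $\mathbf B^*\psi=1_o$ and $|\psi_v|=\Pi_v|g_v|$. By essential self-adjointness, $\psi$ lies in the domain of $\mathbf B^*$. Consequently
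$$h_o=\eta\langle1_o,(\mathbf B^*\mathbf B+\eta^2)^{-1}1_o\rangle\le\eta\|\psi\|^2\to0 .$$
By (17), $\mathcal J\to0$ in probability. Then (15) gives $U=U^0$.

### D.3 The unstable case

As in [8], the point is that the perturbation cannot vanish as $\eta\to0$. Suppose $\Lambda(z)>1$ and $U(z)=U^0(z)$. By (15), Fatou's lemma and continuity in $t$, we can fix $t>0$ at which $\Lambda(z)>1$ and $\mathcal J\to0$ in probability along a sequence $\eta\to0$.

The ratio of the two terms in the numerator of (17) is $e^{4t\xi}$ times an independent variable, and $\xi$ has a bounded density. So this ratio does not concentrate at $1$, and $h_1'h_2\to0$ in probability. Independence and equality of laws give $h,h'\to0$ in probability.

Take the branching random walk $\pi_v$ of Appendix A, with $\ell$ so large that the limit (5) is positive. Fix $n\in\ell\mathbb N$. In the first $n$ generations $P_vQ_v\to0$, so (16) for $\gamma_v$ is a vanishing perturbation of (1). Also $h_v\ge|\gamma_v|^2\sum_ku_k^2h_k$. Hence, with probability tending to one,
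$$h_o\ge\tfrac12\sum_{|v|=n}\pi_v^2h_v .\tag{18}$$
The $h_v$ here are i.i.d. and independent of the $\pi_v$.

On survival, arbitrarily many disjoint subtrees survive, and (5) applies in each. Therefore $\sum_{|v|=n}\min(1,\pi_v^2)\to\infty$.

Let $\varpi$ be the survival probability. Choose $y=y(\eta)>0$ with $\mathbb P(h\ge y)\ge\varpi/2\ge\mathbb P(h>y)$. By Chebyshev's inequality, for a large $n$ independent of $\eta$, the sum $\sum_{|v|=n}\min(1,\pi_v^2)1_{h_v\ge y}$ exceeds $2$ with probability at least $3\varpi/4$. Then (18) gives $\mathbb P(h>y)\ge3\varpi/4-o(1)$, a contradiction.

Since (15) also shows $U\ge U^0$, we conclude that $U>U^0$. ∎

## Appendix E. The limiting distribution: proof of Proposition 2

The quantity $N^{-1}\operatorname{tr}\mathbf M\mathbf M^*$ is bounded in probability. By the standard Hermitisation argument [19], it suffices to show that $N^{-1}\log|\det\mathbf B|\to U(z)$ in probability for each non-real $z$. The upper bound is immediate, so we prove the lower bound.

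For sets of equal size, let $D(I,J)$ be the modulus of the minor of $\mathbf B$ with rows $I$ and columns $J$ deleted. Write $\mathcal N[i]$ for $i$ together with its neighbours. A *pairing* of $I$ with $J$ is a bijection sending each $i$ into $\mathcal N[i]$.

Given the graph, the signs and the diagonal, the rows of $\mathbf B$ are independent. Applying (4) one row at a time shows that, if $I$ can be paired with $J$,
$$\mathbb E\big(D(I,J)/|\det\mathbf B|\big)^{1/2}\le\prod_{i\in I}C(1+\deg i).\tag{19}$$
Taking $I=J$ to be a whole component bounds $\mathbb E(-\log|\det\mathbf B|)$ by $C$ times its number of vertices and edges. By dominated convergence, the components other than the giant contribute a negligible error as $\eta\to0$.

We now restrict $\mathbf B$ to the giant component, of size $n$. With high probability,
$$-Cn\le\log|\det\mathbf B|^2\le\log\det(1+\mathbf B\mathbf B^*)\le Cn .$$
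We also use the stability of the giant [20, §3.2]. It implies that for every $\epsilon>0$ there is $\kappa_\epsilon>0$ such that, with high probability, every set of size between $\epsilon n/2$ and $(1-\epsilon)n$ has at least $\kappa_\epsilon n$ outside neighbours.

**Step 1: paired minors.** Let $\Sigma$ be the sum of $\eta^{2|I|}D(I,J)^2$ over all pairings. By (19),
$$\mathbb E\big(\Sigma/|\det\mathbf B|^2\big)^{1/4}\le\prod_i\big(1+C\sqrt\eta\,(1+\deg i)^2\big).$$
So, with high probability, $\log|\det\mathbf B|^2\ge\log\Sigma-C\sqrt\eta\,n$.

**Step 2: duality.** We use the following inequality of Anari and Oveis Gharan [21, Theorem 1.1]. Let $\mathsf p,\mathsf q$ be multilinear real stable polynomials with nonnegative coefficients $\mathsf p_T,\mathsf q_T$, and let $m$ have entries in $[0,1]$. Then
$$\sum_T\mathsf p_T\mathsf q_T\ge m^m(1-m)^{1-m}\,\inf_{y>0}\frac{\mathsf p(y)}{y^m}\,\inf_{y>0}\frac{\mathsf q(y)}{y^m}.$$

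Take $\mathsf p(s,t)=\det(\eta^2\operatorname{diag}s+\mathbf B\operatorname{diag}t\,\mathbf B^*)$. Take $\mathsf q$ to be the multilinear part of $\prod_j(t_j+\sum_{i\in\mathcal N[j]}s_i)$, which is stable by [22]. The coefficients of $s^It^{J^c}$ are $\eta^{2|I|}D(I,J)^2$ and the number of pairings of $I$ with $J$. So the left side is $\Sigma$.

For $m$ in the Newton polytope of $\mathsf q$, the last infimum is at least $1$. Choose $m$ in this polytope to maximise $V=\log\inf_y\mathsf p(y)/y^m$, and let $k$ be the sum of its $s$-coordinates. The empty pairing and the test point $(s,t)=(\eta^{-2},1)$ give
$$-Cn\le V\le Cn-2k\log(1/\eta).$$
Thus $k\le Cn/\log(1/\eta)$. The entropy factor is then $e^{-o_\eta(1)n}$, and $\log\Sigma\ge V-o_\eta(1)n$.

Write $s=e^a$, $t=e^\phi$, and $a(I)=\sum_{i\in I}a_i$. Define
$$\mathcal F(a,\phi)=\max_{I,J}\big\{2\log D(I,J)+2|I|\log\eta+a(I)-\phi(J)\big\}.$$
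The minimax theorem gives
$$V\ge\inf_{a,\phi}\Big[\mathcal F(a,\phi)+\max_{\text{pairings}}\big(\phi(J)-a(I)\big)\Big].$$
By duality for bipartite matchings, the last maximum equals $\sum a_i'+\sum\phi_j'$ for some $a',\phi'\ge0$ with $a_i+a_i'\ge\phi_j-\phi_j'$ whenever $j\in\mathcal N[i]$. Replace $(a,\phi)$ by $(a+a',\phi-\phi')$, and then lower $a$ as far as possible. This shows that $V\ge\inf\mathcal F(a,\phi)$, where the infimum is over pairs with $a_i=\max_{\mathcal N[i]}\phi$.

**Step 3: bounding $\mathcal F$.** Fix $\epsilon,\tau>0$. Expand $\det(\mathbf B\mathbf B^*+\eta'^2)$ by Cauchy–Binet. For small $\eta'=\eta'(\tau)$, the terms with $|I|>\tau n$ total at most $|\det\mathbf B|^2$. So some $(I_0,J_0)$ with $|I_0|\le\tau n$ satisfies
$$2\log D(I_0,J_0)\ge\log\det(\mathbf B\mathbf B^*+\eta'^2)-o_\tau(1)n .$$

For any $I,J$ of equal size,
$$a(I)-\phi(J)=\int\big(|I\cap\{a>t\}|-|J\cap\{\phi>t\}|\big)\,dt .\tag{20}$$
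Let $I_+$ be the $\lceil\epsilon n\rceil$ rows with largest $a$, and let $t_+$ be their smallest value. Let $J_-$ be the $\lceil\epsilon n\rceil$ columns with smallest $\phi$, and let $t_-$ be their largest value. Note that $\{a>t\}=\mathcal N[\{\phi>t\}]$.

First take $I=J$ to be all vertices. The integrand in (20) is nonnegative, and it is at least $\kappa_\epsilon n$ on $(t_-,t_+)$ (we may assume $\kappa_\epsilon\le\epsilon/2$). Hence $\mathcal F\ge\log\det(1+\mathbf B\mathbf B^*)$ whenever
$$t_+-t_-\ge T:=\big(C+2\log(1/\eta)\big)/\kappa_\epsilon .$$

Otherwise, start from $(I_0,J_0)$. Expand the minor successively along the remaining rows of $I_+$ and columns of $J_-$, keeping the largest minor each time. This produces $I\supset I_+$ and $J\supset J_-$ with $|I|\le\tau n+2\lceil\epsilon n\rceil$. By Cauchy–Schwarz applied to the logarithms of the degrees, $\log D$ decreases by at most $C\sqrt\epsilon\,n$.

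Each added pair $(i,j)$ has $a_i\ge\phi_j$, so the integrand in (20) is at least $-\tau n$. It is nonnegative for $t\ge t_+$, because then $\{a>t\}\subset I$. It is also nonnegative for $t<t_-$, because then $\{\phi\le t\}\subset J$.

In both cases,
$$\mathcal F\ge\log\det(\mathbf B\mathbf B^*+\eta'^2)-n\big[o_\tau(1)+C\sqrt\epsilon+C(\tau+\epsilon)\log(1/\eta)+\tau T\big].$$
Choose $\eta$, then $\epsilon$, then $\tau$, then $\eta'$ small. All errors in Steps 1–3 become arbitrarily small multiples of $n$. Since $U_{\eta'}\ge U$, the lower bound follows. ∎
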